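# One Time Scale per Layer: A Strict Depth Hierarchy for Deep Reservoir Computing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

**Background** Deep Echo State Networks (deepESNs) rest on the hypothesis that stacking untrained recurrent layers creates a hierarchy of time scales. It has remained unclear whether this gives each additional layer a power that wider and better tuned reservoirs cannot recover.

**Methods** We study finite Gaussian deepESNs with tanh units, recurrent gains below one and binary inputs. We describe their capacity through a branching random walk, and control the effect of reusing the same weights at every time step.

**Results** Consider tasks that combine past inputs separated by given gaps. Choose $L$ time scales, round every gap up to one of them, and multiply the rounded gaps. For sufficiently rich task families, the smallest such product determines, up to polynomial equivalence, the number of units that $L$ layers need. Consequently, for every $L$, networks with $L+1$ layers cannot be replaced by polynomially larger networks with $L$ layers. The lower bound holds for all hyper-parameters and readout precisions of polynomial size.

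**Conclusions** Each layer supplies one time scale, and it counts only if it is slower than all the layers below it.

**Keywords** Reservoir Computing · Deep Learning · Depth Hierarchy · Multiple Time Scales · Branching Random Walks

## 1 Introduction

An Echo State Network (ESN) is a random recurrent network of which only a linear readout is trained [16]. A deepESN stacks several such reservoirs [13]. Gallicchio and Micheli [12] gave conditions for the Echo State Property (ESP) of the stack. They observed that their contraction coefficients grow with the layer index, and proposed this as an explanation for the longer memory of higher layers. As they noted, those coefficients are only upper bounds. Experiments support the picture of a hierarchy of time scales [11,13,22], but leave a basic question open: *what can $L+1$ untrained layers do that $L$ layers cannot, once the latter are enlarged and tuned?*

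Known depth separations for recurrent models concern expressivity. Levine et al. [18] separate two layers from one in recurrent arithmetic circuits, and conjecture an extension to all depths. Lizaire et al. [21] study linear and multiplicative recurrences, and Zubić et al. [25] obtain a hierarchy for state-space models. These results do not determine what a readout can extract from random tanh layers. For random reservoirs, infinite-width kernels are known [9,10,15]. Finite-width effects with shared weights have been quantified for tensor programs [1] and for linear recurrences [23].

This paper answers the question by a formula. For gaps $\Delta=(\Delta_1,\dots,\Delta_K)$, let

$$\Phi_L(\Delta)=\min_{|\mathcal T|\le L}\ \prod_{i=1}^K\lceil\Delta_i\rceil_{\mathcal T},\qquad \lceil d\rceil_{\mathcal T}=\min\{\tau\in\mathcal T:\tau\ge d\},\tag{1}$$

where $\mathcal T$ ranges over sets of positive numbers and $\min\emptyset=\infty$. Consider the products of $K$ past inputs whose successive gaps have sizes about $\Delta_i$. When there are enough of these tasks, we prove that $L$ layers need about $\Phi_L$ units, and that about $\Phi_L^6$ units suffice. The omitted factors are powers of the delay whose exponents do not depend on $K$. To our knowledge, this gives the first separation of every pair of consecutive depths for untrained Gaussian reservoirs.

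Several tools come from earlier work. Gaussian kernels have power series with non-negative coefficients [7], and Liang and Tran-Bach [20] related their compositions to branching processes. Kernel spectra were studied on the Boolean cube in [24], and for convolutional networks, whose hierarchy is wired into the architecture, in [5]. Our finite-width analysis uses Gaussian conditioning [2,4], in the non-asymptotic manner of Li and Wei [19], together with the classical device of removing one unit. The new steps are the two-sided estimate of the spectrum by (1), and a bias bound of order $1/N$, polynomial in the time horizon, that carries this estimate to every finite width $N$.

Section 2 introduces the model and the tasks. Section 3 gives a necessary and a sufficient condition on the reservoir size. Section 4 derives the depth hierarchy, Section 5 treats the trade-off between memory and non-linearity, and Section 6 concludes. The three lemmas are proved in the appendices.

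## 2 Deep Echo State Networks

We take the model of [12] with standard tanh units, that is, with leaking rate 1. There are $L$ layers of $N$ units. Put $\phi=\tanh$, $\mathbf x^{(0)}(t)=u(t)$, $N_0=1$, and $N_l=N$ for $l\ge1$. Starting from $\mathbf x^{(l)}(0)=\mathbf 0$, the layers evolve by

$$\mathbf x^{(l)}(t)=\phi\Big(\frac{g_l}{\sqrt N}\hat{\mathbf W}^{(l)}\mathbf x^{(l)}(t-1)+\frac{\sigma_l}{\sqrt{N_{l-1}}}\mathbf W_{in}^{(l)}\mathbf x^{(l-1)}(t)+\beta_l\boldsymbol\theta^{(l)}\Big).\tag{2}$$

The entries of $\hat{\mathbf W}^{(l)}$, $\mathbf W_{in}^{(l)}$ and $\boldsymbol\theta^{(l)}$ are independent standard Gaussians, drawn once. The readout sees the concatenated state $\mathbf x(T)\in\mathbb R^{LN}$. The inputs $u(t)$, $t\le T$, are independent uniform signs, of which the network receives those with $t\ge1$. We write $\mathbb E_u$ for expectation over inputs and $\mathbb E_W$ for expectation over weights.

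For a finite set $S$ of lags, let $\chi_S(u)=\prod_{s\in S}u(T-s)$. These delayed parities are a standard benchmark [3]. They also form an orthonormal basis of the square-integrable functions of the input history.

**Definition 1 (Tasks with a given profile)** A *profile* is a vector $\Delta$ of $K$ positive integers whose first entry $D=\Delta_1$ is a largest one. Its task family is

$$\mathcal S(\Delta)=\big\{\{s_1<\dots<s_K\}:\ \Delta_i\le s_i-s_{i-1}<2\Delta_i\text{ for all }i\big\},\qquad s_0=0.$$

This family has $M=\prod_i\Delta_i$ elements, and $M\le\Phi_L(\Delta)\le D^K$.

**Definition 2 (Capacity)** For $\eta>0$ and a target $y$ with $\mathbb E_uy^2=1$, let

$$C_\eta(y)=1-\min_{\mathbf w}\big\{\mathbb E_u(\mathbf w\cdot\mathbf x(T)-y)^2+\eta^2\|\mathbf w\|^2\big\}.$$

This is the capacity of [6] when each unit is read with independent noise of standard deviation $\eta$. It also controls noiseless readouts of bounded norm: a readout of norm at most $1/(2\eta)$ with squared error at most $1/2$ gives $C_\eta\ge1/4$.

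**Definition 3 (Admissible deepESN)** Fix any integer $\gamma\ge2$, and put $R=D^\gamma$ and $T=R^2$. A deepESN is *admissible* if, for all $l$,

$$g_l\ge0,\qquad g_l^2\le1-1/R,\qquad 0<\sigma_l\le R,\qquad 0\le\beta_l\le R.$$

The spectral radius of $g_l\hat{\mathbf W}^{(l)}/\sqrt N$ tends to $g_l$ [14]. Thus $g_l<1$ is the large-width form of the necessary condition for the ESP in [12]. The hyper-parameters may depend on the layer, on $\Delta$ and on $N$.

Throughout, $K$, $L$ and $\gamma$ are fixed, and $D$ is sufficiently large in terms of them. We write $X\prec Y$ if $|X|\le R^cY$ for a constant $c$ that depends **only on $L$**.

Let $Z$ be a standard Gaussian and $v(q)=\mathbb E\phi(\sqrt qZ)^2$. Set $v_0=1$ and define the stationary variances by

$$q_l=g_l^2v_l+\sigma_l^2v_{l-1}+\beta_l^2,\qquad v_l=v(q_l).\tag{3}$$

We have $v'(q)=\mathbb E[(1-\phi^2)(1-3\phi^2)](\sqrt qZ)$, so $|v'|\le1$. Hence (3) has a unique solution, and it is positive.

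**Definition 4 (Time scales and record layers)** The *time scale* of layer $l$ is

$$\tau_l=\frac1{1-\kappa_l},\qquad\kappa_l=g_l^2\big(\mathbb E\phi'(\sqrt{q_l}Z)\big)^2=g_l^2(1-v_l)^2.$$

Layer $l$ is a *record* if $\tau_l>\tau_i$ for all $1\le i<l$. The number of records is denoted by $L^*$, so that $1\le L^*\le L$.

## 3 Analysis of Deep Echo State Network Capacity

For standard Gaussians $Z,Z'$ with correlation $\rho$, the Hermite expansion gives

$$\frac{\mathbb E\,\phi(\sqrt{q_l}Z)\phi(\sqrt{q_l}Z')}{v_l}=f_l(\rho)=\sum_nf_{l,n}\rho^n,\qquad f_{l,n}=\frac{q_l^n\big(\mathbb E\phi^{(n)}(\sqrt{q_l}Z)\big)^2}{n!\,v_l}.\tag{4}$$

The coefficients $f_{l,n}$ sum to one. By (3), so do

$$r_l=g_l^2v_l/q_l,\qquad p_l=\sigma_l^2v_{l-1}/q_l,\qquad b_l=\beta_l^2/q_l.$$

Consider a branching process in which each particle has a layer and a lag. A particle $(l,j)$ with $l\ge1$ opens $n$ ordered slots with probability $f_{l,n}$. Independently, each slot

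- produces a *recurrent* child $(l,j+1)$ with probability $r_l$;
- produces a *downward* child $(l-1,j)$ with probability $p_l$;
- stays empty with probability $b_l$.

Particles of layer 0 have no children and are called *leaves*. Since $0\le\phi'\le1$,

$$r_lf_{l,1}=\kappa_l,\qquad r_lf_l'(1)=g_l^2\,\mathbb E\phi'(\sqrt{q_l}Z)^2\le\sqrt{\kappa_l}<1.\tag{5}$$

The process is therefore almost surely finite. Start it from $(l,0)$, and let $X$ be the set of lags that carry an odd number of leaves. Define

$$\mu_l(S)=\mathbb P(X=S),\qquad\lambda_l(S)=v_l\,\mu_l(S).$$

**Lemma 1 (Kernel of a finite deepESN)** *For an admissible deepESN, put*

$$\mathcal K_l(u,u')=\frac1N\,\mathbf x^{(l)}(T;u)\cdot\mathbf x^{(l)}(T;u'),\qquad\bar{\mathcal K}_l(u,u')=\sum_S\lambda_l(S)\chi_S(u)\chi_S(u').$$

*For every $N\ge1$, every $l\le L$ and all inputs $u,u'$,*

$$\big(\mathbb E_W(\mathcal K_l-\bar{\mathcal K}_l)^2\big)^{1/2}\prec N^{-1/2}+e^{-R},\qquad\mathbb E_W\mathcal K_l-\bar{\mathcal K}_l\prec N^{-1}+e^{-R}.$$

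The proof is given in Appendix A. The second estimate will be multiplied by $N$, so its rate is essential.

### 3.1 Necessary Size of deepESN Reservoirs

The central estimate says that no choice of hyper-parameters lets a layer serve more than one time scale.

**Lemma 2 (Upper bound on the spectrum)** *For every admissible deepESN, every $l\le L$ and every $S\in\mathcal S(\Delta)$,*

$$\lambda_l(S)\le\mu_l(S)\le\frac{(\log D)^{17K}}{\Phi_{L^*}(\Delta)}.$$

The proof is given in Appendix B.

**Theorem 1 (Necessary condition on the size of a deepESN)** *There is $c=c(L)$ such that every admissible deepESN, of any width $N\ge1$, satisfies for every $\eta>0$*

$$\frac1M\sum_{S\in\mathcal S(\Delta)}\mathbb E_W\,C_\eta(\chi_S)\le\frac1{\eta^2}\left(\frac{N(\log D)^{18K}}{\Phi_{L^*}(\Delta)}+\frac{R^c}{\sqrt M}\right).\tag{6}$$

*Proof* Let $\mathbf m_S=\mathbb E_u[\mathbf x(T)\chi_S]$. Dropping the term $\mathbb E_u(\mathbf w\cdot\mathbf x)^2$ in Definition 2 gives

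$$C_\eta(\chi_S)\le\max_{\mathbf w}\big(2\mathbf w\cdot\mathbf m_S-\eta^2\|\mathbf w\|^2\big)=\|\mathbf m_S\|^2/\eta^2.\tag{7}$$

Moreover,

$$\mathbb E_W\|\mathbf m_S\|^2=N\sum_{l=1}^L\big(\lambda_l(S)+\varepsilon_l(S)\big),$$

where $\varepsilon_l(S)$ is the coefficient of $\mathbb E_W\mathcal K_l-\bar{\mathcal K}_l$ on $\chi_S(u)\chi_S(u')$. These functions are orthonormal. The Cauchy–Schwarz and Bessel inequalities and Lemma 1 therefore give

$$\frac1M\sum_{S\in\mathcal S(\Delta)}|\varepsilon_l(S)|\prec\frac{N^{-1}+e^{-R}}{\sqrt M}.$$

Now apply Lemma 2. The contribution of $e^{-R}$ is absorbed in the first term of (6), because $\Phi_{L^*}\le D^K$. □

*Remark 1* The right-hand side of (7) is additive over groups of units. If several reservoirs or stacks run in parallel, each with its own hyper-parameters, and share a readout, their bounds (6) simply add.

### 3.2 Sufficient Size of deepESN Reservoirs

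**Lemma 3 (Lower bound on the spectrum)** *For every profile $\Delta$ there are admissible hyper-parameters for $L$ layers, all in $(0,1]$, such that*

$$\lambda_L(S')\ge c_0\,\Phi_L(\Delta)^{-3}\qquad\text{whenever }S'\subseteq S\in\mathcal S(\Delta).$$

*Here $c_0>0$ depends only on $K$ and $L$.*

The proof, which gives the hyper-parameters explicitly, is in Appendix C.

**Theorem 2 (Sufficient condition on the size of a deepESN)** *Let $\mathcal Y(\Delta)$ consist of all targets $y$ with $\mathbb E_uy^2=1$ that depend only on $(u(T-s))_{s\in S}$ for some $S\in\mathcal S(\Delta)$. There is $c=c(L)$ such that, if $N\ge R^c\,\Phi_L(\Delta)^6$ and $\eta\le1$, the deepESN of Lemma 3 satisfies*

$$\mathbb E_W\inf_{y\in\mathcal Y(\Delta)}C_\eta(y)\ge1-1/D.$$

*Proof* Write $y=\sum_{S'\subseteq S}\hat y(S')\chi_{S'}$ and put $\psi=\sum_{S'\subseteq S}\hat y(S')\chi_{S'}/\lambda_L(S')$. Regarding kernels as integral operators, we have $\bar{\mathcal K}_L\psi=y$ and $\|\psi\|_2\le\Phi_L^3/c_0$.

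Read only the top layer, with $\mathbf w=N^{-1}\mathbb E_u[\mathbf x^{(L)}(T)\psi]$. The output is $\mathcal K_L\psi$, and $\|\mathbf w\|^2\le\|\psi\|_2^2/N$. Hence

$$1-C_\eta(y)\le c_0^{-2}\,\Phi_L^6\Big(\mathbb E_{u,u'}(\mathcal K_L-\bar{\mathcal K}_L)^2+\frac1N\Big).$$

The right-hand side does not depend on $y$. By Lemma 1, the expectation of the bracket is $\prec N^{-1}+e^{-2R}$. The claim follows for a suitable $c(L)$ and large $D$. □

*Remark 2* Let $c$ serve for both theorems, and suppose that $1/R\le\eta\le1$ and $M\ge R^{2c+6}$. Let $N_L(\Delta)$ be the least width at which some admissible $L$-layer network has expected average capacity at least $1/2$ on $\mathcal S(\Delta)$. The theorems give

$$R^{-3}\,\Phi_L(\Delta)\le N_L(\Delta)\le\lceil R^c\,\Phi_L(\Delta)^6\rceil.$$

In particular $\Phi_L^{1/2}\le N_L\le\Phi_L^7$, with exponents that are independent of the depth, the degree and the profile.

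## 4 On the Hierarchy of Layers' Time Scales

We now apply the two conditions to tasks with $L+1$ well separated time scales. For integers $k,n\ge2$, let $\Delta$ contain the value $n^{k^j}$ exactly $k^{L+1-j}$ times, for $j=0,\dots,L$. The first entry is $D=n^{k^L}$, and the order of the others is arbitrary.

**Theorem 3 (Strict depth hierarchy)** *Fix $L\ge1$ and $\gamma\ge2$. For every sufficiently large $k$, and then every sufficiently large $n$, the following hold for all $\eta\in[D^{-\gamma},1]$.*

*(a) Some admissible deepESN with $L+1$ layers of width $D^{7(L+1)k}$ satisfies*

$$\mathbb E_W\inf_{y\in\mathcal Y(\Delta)}C_\eta(y)\ge1-1/D.$$

*(b) Every admissible deepESN with at most $L$ layers of width at most $D^{k^2/2}$ has expected average capacity at most $1/D$ on $\mathcal S(\Delta)$.*

*(c) The conclusion of (b) also holds for $L+1$ layers, unless $\tau_1<\tau_2<\dots<\tau_{L+1}$.*

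*Proof* Each of the $L+1$ groups of equal entries has product $n^{k^{L+1}}=D^k$. Thus $\Phi_{L+1}=M=D^{(L+1)k}$, and Theorem 2 gives (a) once $k\ge c\gamma$.

If only $L$ values are available, two groups are rounded to the same value. Some group $j<L$ is then rounded to at least $n^{k^{j+1}}$, and this group alone contributes at least $D^{k^2}$. Hence $\Phi_L\ge D^{k^2}$. In cases (b) and (c) we have $L^*\le L$, so the right-hand side of (6) is at most

$$D^{2\gamma}\big(D^{1-k^2/2}+D^{c\gamma-(L+1)k/2}\big).$$

This is at most $1/D$ for large $k$, since $c$ does not depend on $k$. □

The ratio of the exponents in (b) and (a) is $k/(14(L+1))$, which is unbounded. No polynomial increase in width therefore compensates for one missing layer. By Remark 1, and for $k$ somewhat larger, neither does running $R$ differently tuned $L$-layer networks in parallel. Part (c) shows that the ordering suggested in [12], with slower layers higher in the stack, is necessary on these tasks.

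Separated time scales arise even in the base setting of [12], where all layers share their hyper-parameters. Take $g_l^2=1-s^2$, $\sigma_l=s$ and $\beta_l=0$, and let $s\to0$. Equation (3) becomes

$$q_l-v(q_l)+s^2v_l=s^2v_{l-1}.$$

The function $q-v(q)$ is positive, non-decreasing and asymptotic to $2q^2$ at zero. By induction, $v_l\sim s\sqrt{v_{l-1}/2}$ and $v_l\gg s^2$. It follows that

$$\tau_l\sim\frac1{2v_l}\asymp s^{-(2-2^{1-l})}.$$

The time scales are of orders $s^{-1},s^{-3/2},s^{-7/4},\dots$, and every layer is a record.

## 5 Memory Capacity and Non-linearity

Dambre et al. [6] observed a trade-off between the memory of a reservoir and the degree of the functions that it computes. Formula (1) quantifies this trade-off and shows how it depends on depth.

Let $\Delta$ have $k$ entries equal to $D$ and $K-k$ entries equal to 1, with $k$ fixed and large enough for Remark 2. The tasks are products over $k$ distant bursts of consecutive inputs. Then

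$$\Phi_1=D^K,\qquad\Phi_2=D^k.$$

For a shallow ESN, every additional factor multiplies the lower bound on the width by the entire delay $D$, even when that factor is adjacent to the previous one. With two layers, width $D^{6k+c\gamma}$ suffices for every fixed $K$. A fast layer forms the local products, and a slow layer carries and combines them.

More generally, once $L$ reaches the number of distinct entries of $\Delta$, we have $\Phi_L=M$. Any reservoir needs order $M$ units to approximate $M$ orthonormal targets with linear readouts. Further layers can then give only a polynomial gain.

## 6 Conclusions

For Gaussian deepESNs, depth counts time scales. The size required on a sufficiently rich family of tasks is polynomially equivalent to the product of its gaps, optimally rounded to one time scale per layer. Every additional layer gives more than a polynomial gain on some family, and the time scales must increase along the stack for this to happen.

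The results concern dense Gaussian layers of equal width, independent binary inputs, gains below one, and hyper-parameters and readout precision of polynomial size. They do not cover leaky integrator units, gains above one or readouts of unlimited precision. The exact power of $\Phi_L$ in Remark 2 also remains open.

## A Proof of Lemma 1

Fix $u,u'$, and mark by a prime the quantities driven by $u'$. Write (2) as $\mathbf x^{(l)}(t)=\phi(\mathbf A^{(l)}\mathbf y^{(l)}(t))$, where

$$\mathbf A^{(l)}=[\hat{\mathbf W}^{(l)},\mathbf W_{in}^{(l)},\boldsymbol\theta^{(l)}],\qquad\mathbf y^{(l)}(t)=\Big(\frac{g_l\mathbf x^{(l)}(t-1)}{\sqrt N},\frac{\sigma_l\mathbf x^{(l-1)}(t)}{\sqrt{N_{l-1}}},\beta_l\Big).$$

Note that $\|\mathbf y^{(l)}(t)\|\le2R$. Let $Q_l(t)$ be the $2\times2$ Gram matrix of $\mathbf x^{(l)}(t)/\sqrt{N_l}$ and $\mathbf x'^{(l)}(t)/\sqrt{N_l}$. The Gram matrix of $\mathbf y^{(l)}(t)$ and $\mathbf y'^{(l)}(t)$ is

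$$\Sigma_l(t)=g_l^2Q_l(t-1)+\sigma_l^2Q_{l-1}(t)+\beta_l^2\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

For positive semidefinite $\Sigma$, put $\Psi(\Sigma)=\mathbb E\,\phi(h)\phi(h)^\top$ with $h\sim\mathcal N(0,\Sigma)$. We compare the network with the recursion

$$Q_l(t)=\Psi(\Sigma_l(t)).\tag{8}$$

**Step 1: stability of the recursion.** Let $h_s\sim\mathcal N(0,\Sigma+sB)$ along a segment of positive semidefinite matrices. Gaussian interpolation gives

$$\frac d{ds}\mathbb EF(h_s)=\frac12\sum_{a,b}B_{ab}\,\mathbb E\,\partial_a\partial_bF(h_s).$$

Hence $\Psi$ has bounded first and second derivatives. Since $|v'|,|\phi|,|\phi'|,|\phi''|\le1$, replacing $\Sigma$ by $\Sigma+B$ changes $\Psi_{aa}$ by at most $|B_{aa}|$. It changes $\Psi_{12}$ by at most $|B_{12}|+\max_a|B_{aa}|$.

Suppose that a possibly random array satisfies (8) up to entrywise errors of $L^2$ norm at most $\varepsilon$. Compare it with an exact solution that has the same layer 0 and whose initial entries differ by at most $\delta$. Let $a_l(t)$ be the larger $L^2$ difference of the diagonal entries, and $o_l(t)$ the $L^2$ difference of the off-diagonal entry. With $\omega=1-1/R$,

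$$\begin{aligned}a_l(t)&\le\omega\,a_l(t-1)+R^2a_{l-1}(t)+\varepsilon,\\ o_l(t)&\le\omega\big(o_l(t-1)+a_l(t-1)\big)+R^2\big(o_{l-1}(t)+a_{l-1}(t)\big)+\varepsilon.\end{aligned}$$

If $e(0)\le\delta$ and $e(t)\le\omega e(t-1)+P(\varepsilon+\delta\omega^t)$, then $e(t)\le(1+TP)(\varepsilon+\delta\omega^t)$ for $t\le T$. Applying this successively to $a_1,o_1,\dots,a_L,o_L$ yields

$$a_l(t),\ o_l(t)\prec\varepsilon+\delta\omega^t.\tag{9}$$

**Step 2: an exact solution.** Put $z_j=u(T-j)u'(T-j)$. Let $c_l(j)$ be the expected product of $z_{\rm lag}$ over the leaves of the process started from $(l,j)$. The branching rule gives

$$c_0(j)=z_j,\qquad c_l(j)=f_l\big(r_lc_l(j+1)+p_lc_{l-1}(j)+b_l\big).$$

By (3) and (4), the matrices with diagonal entries $v_l$ and off-diagonal entry $v_lc_l(T-t)$ solve (8). At $t=T$ this off-diagonal entry is $\bar{\mathcal K}_l(u,u')$.

Since $\omega^T\le e^{-R}$, the lemma follows from (9) once we show two facts: $Q$ satisfies (8) with error $\prec N^{-1/2}$, and $\mathbb E_WQ$ satisfies it with error $\prec N^{-1}$. Fix a layer, and drop its index.

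**Step 3: Gaussian conditioning.** Suppose that each of $\mathbf y_1,\dots,\mathbf y_m$ is determined by the preceding products $\mathbf A\mathbf y_i$ and by randomness independent of $\mathbf A$. Then there are an $N\times m$ standard Gaussian matrix $\mathbf G$ and a random linear isometry $\iota$ from the span of the $\mathbf y_i$ into $\mathbb R^m$ such that

$$\mathbf A\mathbf y=\mathbf G\,\iota(\mathbf y)\quad\text{on this span}.\tag{10}$$

To see this, orthonormalize the $\mathbf y_i$ in order. Given the products already revealed, the image under $\mathbf A$ of a new orthonormal direction is a standard Gaussian vector. It forms the next column of $\mathbf G$. If there is no new direction, append an independent Gaussian column.

The lower layers are independent of $\mathbf A$. Thus (10) applies to the $m=2T$ vectors $\mathbf y(t),\mathbf y'(t)$.

**Step 4: fluctuations.** Let $\mathbf G_j$ be the rows of $\mathbf G$. By (10), each entry of $Q(t)-\Psi(\Sigma(t))$ is bounded in absolute value by

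$$\sup_{\|\mathbf a\|,\|\mathbf a'\|\le2R}\Big|\frac1N\sum_{j=1}^N\phi(\mathbf G_j\mathbf a)\phi(\mathbf G_j\mathbf a')-\mathbb E\,\phi(\mathbf G_1\mathbf a)\phi(\mathbf G_1\mathbf a')\Big|.$$

Write the product using $2\alpha\beta=(\alpha+\beta)^2-\alpha^2-\beta^2$. Symmetrization and the contraction principle for Rademacher averages [17] then reduce the problem to linear functions, and bound the mean of the supremum by $O(R\sqrt{m/N})$. Changing one row changes the supremum by at most $2/N$, so its variance is $O(1/N)$.

Thus $Q$ satisfies (8) with error $\prec N^{-1/2}$. Apply (9) with $\delta=0$, comparing $Q$ with the exact solution started from zero. This also shows that

$$\mathbb E_W\|\Sigma(t)-\mathbb E_W\Sigma(t)\|^2\prec N^{-1}.\tag{11}$$

**Step 5: bias.** We may assume $N\ge24T^3$, since otherwise $1\prec N^{-1}$. For $\epsilon\in\{+1,0,-1\}$, run the layer with the first coordinate of every $\mathbf y(t)$ multiplied by $\epsilon$, keeping the lower layers unchanged. Denote the resulting quantities by a superscript $\epsilon$. Then:

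- The run $+$ is the actual network.
- The run $-$ amounts to negating the first column of $\mathbf A$. Its states and Gram matrices have the same law as those of the run $+$.
- In the run $0$, the vectors $\mathbf y^0(t),\mathbf y'^0(t)$ are independent of the first row of $\mathbf A$.

Apply (10) to all three runs and both inputs, with $m=6T$. The Gaussian norm bound $\mathbb P(\|\mathbf G\|>\sqrt N+\sqrt m+s)\le e^{-s^2/2}$ [8] gives

$$\|\mathbf G\|\le(1+1/T)\sqrt N$$

outside an event of probability at most $e^{-N/(8T^2)}\prec N^{-1}$. Work where this bound holds, and put $\xi_j=\|\mathbf G_j\|$.

For a quantity $Y^\epsilon$, define

$$\partial Y=\max_\pm\|Y^\pm-Y^0\|,\qquad\partial^2Y=\|Y^++Y^--2Y^0\|.$$

Treat the first coordinate separately, and apply Taylor's formula to the others. By (10),

$$\begin{aligned}\partial\mathbf y(t+1)&\le(1+1/T)\,\partial\mathbf y(t)+N^{-1/2},\\ \partial^2\mathbf y(t+1)&\le(1+1/T)\,\partial^2\mathbf y(t)+\frac{2\xi_1\,\partial\mathbf y(t)}{\sqrt N}+(\partial\mathbf y(t))^2\Big(\frac1N\sum_j\xi_j^4\Big)^{1/2}.\end{aligned}$$

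The middle term in the second line bounds the first coordinate, which equals $g\,(x_1^+(t)-x_1^-(t))/\sqrt N$. Both differences vanish at $t=1$. Hence, for either input,

$$\partial\mathbf y(t)\prec N^{-1/2},\qquad\partial^2\mathbf y(t)\prec\Gamma/N,\qquad\Gamma=1+\xi_1+\Big(\frac1N\sum_j\xi_j^4\Big)^{1/2}.$$

Note that $\mathbb E\Gamma^2\prec1$.

Let $h^\epsilon\in\mathbb R^2$ be the pre-activations of unit 1 at time $t$ under the two inputs. By (10), $\partial h\prec\Gamma/\sqrt N$ and $\partial^2h\prec\Gamma^2/N$. A map $F$ whose first two derivatives are $\prec1$ satisfies $\partial^2F(Y)\prec\partial^2Y+(\partial Y)^2$. Consequently,

$$\partial^2\big(\phi(h)\phi(h)^\top\big)\prec\Gamma^2/N,\qquad\partial^2\Psi(\Sigma(t))\prec\Gamma/N.$$

Both quantities are bounded on the exceptional event. Take expectations, and use the equality in law of the runs $+$ and $-$. With $\simeq$ denoting equality up to $\prec N^{-1}$, we obtain

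$$\mathbb E_WQ(t)=\mathbb E_W\phi(h^+)\phi(h^+)^\top\simeq\mathbb E_W\phi(h^0)\phi(h^0)^\top=\mathbb E_W\Psi(\Sigma^0(t))\simeq\mathbb E_W\Psi(\Sigma(t))\simeq\Psi(\mathbb E_W\Sigma(t)).$$

The first equality is exchangeability of the units. The second equality is the independence in the run $0$. The last step follows from Taylor's formula and (11). □

## B Proof of Lemma 2

It suffices to treat $l=L$, since deleting upper layers cannot increase the number of records. Put

$$H=\lceil(\log D)^2\rceil,\qquad\Lambda=LH^2,\qquad\bar\tau_l=\max_{i\le l}\tau_i,\qquad\bar\tau_0=0.$$

**Step 1: the reduced tree.** Call a particle *idle* if it opens one slot and that slot produces a recurrent child. In layer $l$ this has probability $\kappa_l$. Call the other particles of positive layers *nodes*.

Each node $\nu$ is immediately preceded by a maximal chain of $n_\nu\ge0$ idle particles. Contracting these chains gives the *reduced tree*. Given the reduced tree, the $n_\nu$ are independent, and in layer $l$

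$$\mathbb P(n_\nu=n)=(1-\kappa_l)\kappa_l^n\le1/\tau_l.\tag{12}$$

The lag of $\nu$ exceeds that of its parent node by $n_\nu+1$ if the parent is in the same layer, and by $n_\nu$ otherwise. The first node has lag $n_\nu$.

By (5), the mean number of recurrent children of a node is at most

$$\frac{\sqrt{\kappa_l}-\kappa_l}{1-\kappa_l}\le\frac12.$$

Its mean number of downward children is at most $\tau_lf_l'(1)\prec1$, because $\tau_l\le R$ and $f_l'(1)\le q_l/v_l=O(1+q_l)$. So the expected number of nodes is $\prec1$. The expected number of nodes with at least $H$ proper ancestor nodes in their own layer is $\prec2^{-H}$.

Let $\mathcal G$ be the event that every lineage has at most $H$ nodes in each layer, and that $n_\nu+1\le H\tau_l$ for every node $\nu$ of every layer $l$. A given node violates the latter condition with probability at most $e^{1-H}$. Thus $\mathbb P(\mathcal G^c)\prec2^{-H}$, which is smaller than any fixed power of $1/D$. On $\mathcal G$:

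(∗) *A leaf descending from a particle $(l,j)$ has lag in $[j,\,j+\Lambda\bar\tau_l]$.*

If $\Lambda\bar\tau_L<D$, then $X=S$ is impossible on $\mathcal G$, and we are done. Otherwise there is a least layer $l_0$ with $\tau_{l_0}\ge4H$.

**Step 2: cancellations between leaves.** For a node $\nu$ of layer $l_0$, consider the leaves generated by its downward children. Let $P_\nu$ be the set of offsets from $\mathrm{lag}(\nu)$ that carry an odd number of them. With $\oplus$ denoting symmetric difference,

$$X=\bigoplus_\nu\big(\mathrm{lag}(\nu)+P_\nu\big).$$

Condition on the reduced tree and on all chain lengths below layer $l_0$. This fixes the sets $P_\nu$. We may assume that the conditioning is compatible with $\mathcal G$, so that $P_\nu\subseteq[0,4H\Lambda]$. Call $\nu$ *active* if $P_\nu\ne\emptyset$. Call it *terminal* if it is active and has no active proper descendant.

Suppose that there are at least $H$ terminal nodes. Choose $H$ of them, and condition on every chain length except theirs, which we call $n_1,\dots,n_H$. Each $n_i$ shifts only the pattern of its own node. Therefore

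$$X=B_0\oplus\bigoplus_{i=1}^H(B_i+n_i)$$

for fixed finite sets, with $B_1,\dots,B_H$ non-empty. Orthogonality of the parities gives

$$\mathbb P(X=S)=\mathbb E_u\Big[\chi_{S\oplus B_0}\prod_{i=1}^H\psi_i\Big],\qquad\psi_i=\sum_{n\ge0}\mathbb P(n_i=n)\,\chi_{B_i+n}.$$

The translates of $B_i$ have distinct minima, so no non-empty finite collection of them has empty symmetric difference. For fixed $i$, the functions $\chi_{B_i+n}$ are thus independent uniform signs. Khintchine's inequality $\|\sum_na_n\epsilon_n\|_H\le\sqrt H\,\|a\|_2$ and (12) give

$$\|\psi_i\|_H\le\sqrt{H/\tau_{l_0}}\le1/2.$$

By Hölder's inequality, the conditional probability of $X=S$ is at most $2^{-H}$ in this case.

In the remaining case there are fewer than $H$ terminal nodes. Every active node lies on the lineage of one of them, so there are at most $H^2$ active nodes. If $X=S=\{s_1<\dots<s_K\}$, there are active nodes $\nu_i$ and offsets $a_i\in P_{\nu_i}$ with

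$$\mathrm{lag}(\nu_i)=s_i-a_i,\qquad i=1,\dots,K.\tag{13}$$

There are at most $(5LH^5)^K$ choices of these nodes and offsets. Fix a choice for which (13) is compatible with $\mathcal G$.

**Step 3: every gap constrains a chain.** Let $\ell(i)$ be the least $l$ with $\Lambda\tau_l\ge\Delta_i$. This layer is a record, so (1) gives

$$\prod_{i=1}^K\Lambda\tau_{\ell(i)}\ge\Phi_{L^*}(\Delta).\tag{14}$$

Regard (13) as a linear system in the chain lengths of the layers $l\ge l_0$. The coefficient of $n_\nu$ in equation $i$ is 1 if $\nu$ equals $\nu_i$ or is an ancestor of it, and is 0 otherwise.

Fix $l\ge l_0$, and let

$$I_l=\{i:\ell(i)\ge l\}=\{i:\Delta_i>\Lambda\bar\tau_{l-1}\}.$$

The lags $s_i$ with $i\in I_l$ are pairwise more than $\Lambda\bar\tau_{l-1}$ apart. Let $\nu_i^l$ be the last node of layer $l$ on the lineage of $\nu_i$. When (13) holds, $s_i$ is the lag of a leaf generated by a downward child of $\nu_i^l$. By (∗), the nodes $\nu_i^l$ with $i\in I_l$ are therefore distinct.

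Restrict their columns to the rows in $I_l$, and order ancestors before descendants. The resulting matrix is triangular with unit diagonal. Hence the columns of layer $l$ have rank at least $|I_l|$.

Select a basis of the column space greedily, examining the columns in decreasing order of their time scales. For each $l\ge l_0$, this basis contains at least $|I_l|$ columns with time scale at least $\tau_l$. List the indices in $I_{l_0}$ by decreasing $\ell(i)$. If $i$ is the $j$-th index, then $j\le|I_{\ell(i)}|$, so the $j$-th basis column has time scale at least $\tau_{\ell(i)}$.

Given the variables outside the basis, (13) has at most one solution. By (12), its probability is at most

$$\prod_{i\in I_{l_0}}\frac1{\tau_{\ell(i)}}\le\frac{(4H)^K}{\prod_{i=1}^K\tau_{\ell(i)}}\le\frac{(4H\Lambda)^K}{\Phi_{L^*}(\Delta)}.$$

Here we used $\tau_{\ell(i)}<4H$ for $i\notin I_{l_0}$, and then (14).

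Summing over the choices in (13) and removing the conditioning gives

$$\mu_L(S)\le\frac{(20L^2H^8)^K}{\Phi_{L^*}(\Delta)}+2^{-H}+\mathbb P(\mathcal G^c).$$

Since $\Phi_{L^*}\le D^K$, the lemma follows for large $D$. □

## C Proof of Lemma 3

In this appendix, $\gtrsim$ hides positive constants that depend only on $K$ and $L$.

**Step 1: the hyper-parameters.** The minimum in (1) is attained by a set of entries of $\Delta$. List it, with repetitions if necessary, as $d_1\le\dots\le d_L=D$, and put $d_0=1$.

Since $\phi'''(0)=-2$, there is an absolute constant $q_*\in(0,1/8]$ such that $|\mathbb E\phi'''(\sqrt qZ)|\ge1$ for all $q\le q_*$. Set

$$q_l=\frac{q_*}{d_l},\qquad v_l=v(q_l),\qquad g_l^2=1-\frac1{2d_l},\qquad\sigma_l^2v_{l-1}=\beta_l^2=\frac{q_l-g_l^2v_l}2.$$

Then (3) holds. From $x^2-\frac23x^4\le\phi(x)^2\le x^2$ we get $q-2q^2\le v(q)\le q$. In particular $v_{l-1}\ge\frac34q_l$, so the hyper-parameters lie in $(0,1]$ and are admissible. The same inequalities and (4) give

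$$\kappa_l\ge1-\frac3{4d_l}\ge4^{-1/d_l},\qquad r_l\ge\frac38,\qquad p_l=b_l\ge\frac1{4d_l},\qquad f_{l,1}\ge\frac14,\qquad f_{l,3}\ge\frac{q_l^2}6.$$

A chain of idle particles may end in a single empty slot. A particle of layer $l$ therefore generates no leaves with probability at least

$$\frac{f_{l,1}b_l}{1-\kappa_l}\ge\frac1{12}.\tag{15}$$

As $v_L\gtrsim1/D$, this settles the case $S'=\emptyset$.

**Step 2: blocks.** For $i\ge2$, define the *level* of the gap $s_i-s_{i-1}$ of $S$ as the least $l\ge1$ with $d_l\ge\Delta_i$. A gap between consecutive elements of a non-empty $S'\subseteq S$ is a sum of such gaps, and we give it their largest level. A gap of level $l$ then has length in $[d_{l-1},2Kd_l]$.

An *$l$-block* is a maximal run of consecutive elements of $S'$ whose gaps have levels at most $l$. The 0-blocks are singletons, and the only $L$-block is $S'$. For a block $B$, let $w(B)$ be the product of $d_{\rm level}^{-3}$ over its gaps, and let $B[a]$ be its translate with minimum $a$.

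We claim that every $l$-block with $l\ge1$ satisfies

$$\mu_l(B[a])\gtrsim\frac1{d_l}\Big(\frac{a+1}{d_l}\Big)^{l-1}w(B),\qquad0\le a\le2Kd_l.\tag{16}$$

By summation, (16) implies

$$\sum_{a=0}^{n-1}\mu_l(B[a])\gtrsim(n/d_l)^l\,w(B),\qquad1\le n\le d_l.\tag{17}$$

For $l=0$, (17) holds because $\mu_0(\{0\})=1$. It remains to derive (16) at level $l$ from (17) at level $l-1$.

**Step 3: the induction.** Split $B[a]$ into its $(l-1)$-blocks $B_1<\dots<B_k$. Put $n_1=\min(a+1,d_{l-1})$, and $n_i=d_{l-1}$ for $i\ge2$. Choose integers $j_i$ with

$$\min B_i-n_i<j_i\le\min B_i.$$

The bounds on the gaps give $0\le j_1<\dots<j_k\le2K^2d_l$.

Starting from $(l,0)$, follow the first slot of each particle. Consider the following event.

- The followed particle is idle at every lag before $j_k$ other than $j_1,\dots,j_{k-1}$.
- At each $j_i$ with $i<k$, it opens three slots. The first produces a recurrent child, the second a downward child, and the third a recurrent child that generates no leaves.
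- At $j_k$, it opens one slot, which produces a downward child.
- For each $i$, the lags at which the downward child at $j_i$ generates an odd number of leaves form exactly $B_i$.

On this event $X=B[a]$. By (15), its probability is at least

$$\kappa_l^{\,j_k}\Big(\frac{f_{l,3}r_l^2p_l}{12}\Big)^{k-1}f_{l,1}p_l\prod_{i=1}^k\mu_{l-1}(B_i-j_i)\ \gtrsim\ d_l^{-3(k-1)-1}\prod_{i=1}^k\mu_{l-1}(B_i-j_i).$$

Different choices of $(j_1,\dots,j_k)$ give disjoint events. Summing over them with (17), and using $w(B)=d_l^{-3(k-1)}\prod_iw(B_i)$, we obtain

$$\mu_l(B[a])\gtrsim\frac1{d_l}\Big(\frac{n_1}{d_{l-1}}\Big)^{l-1}w(B).$$

Since $n_1/d_{l-1}\ge(a+1)/(3Kd_l)$, this proves (16).

Finally, apply (16) with $l=L$, $B=S'$ and $a=\min S'\in[D,2KD)$. Distinct gaps of $S'$ are made of disjoint sets of gaps of $S$, so $w(S')\ge w(S)=(\Phi_L/D)^{-3}$. Hence

$$\lambda_L(S')=v_L\,\mu_L(S')\gtrsim D^{-2}(\Phi_L/D)^{-3}\ge\Phi_L^{-3}.$$

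□
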